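# Estimating the Fisher Distance Between Undersampled Tasks via Multi-Task Data and Random Matrix Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Random matrix analyses of multi-task learning tie the benefit of sharing to the Fisher distance between task covariances. Sharing matters most when each task has fewer samples than features, and there the standard estimators of this distance are undefined. We determine when it can be estimated, and at what rate, for any fixed number of Gaussian tasks in dimension $d$. The covariances are unknown, may be arbitrarily ill-conditioned and need not commute. Only their ratios are bounded.

The threshold is set by the total sample size $n$ of all tasks. No estimator is consistent when $\lim n/d<1$. When $\lim n/d>1$, the minimax error is $d^{-\omega+o(1)}$ for an explicit $\omega>0$. The sample sizes enter $\omega$ only through $n$ and the smaller sample of the pair being compared. In particular, two tasks that cannot be compared from their own data can be compared using data from other tasks.

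## 1 Introduction

Multi-task learning (MTL) helps when tasks resemble one another. Ilbert et al. [6, 7] treat the channels of a time series as tasks and compute the risk of multi-task ridge regression. They argue from their formula that the gain from sharing is largest for aligned covariances and decreases with the Fisher distance between them.

To use such a criterion, one must measure the distance from data. If a task has fewer samples than features, its sample covariance is singular and the plug-in distance is undefined. The random matrix correction of [3] also requires more samples than features in both tasks. We ask whether the distance can be measured in the undersampled regime, and how accurately.

**Our Approach.** Task $t\in\{1,\dots,T\}$ provides $n_t$ samples with covariance $\Sigma_t\in\mathbb R^{d\times d}$. The target is the normalized squared Fisher distance between tasks 1 and 2,

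$$D(\Sigma)=\frac1d\sum_{i=1}^d\log^2\lambda_i(\Sigma_2^{-1}\Sigma_1). \tag{1}$$

When $n=\sum_t n_t$ exceeds $d$, the pooled samples satisfy $n-d$ linear relations. These relations do not change when all samples undergo the same invertible linear map, and neither does (1). Our estimator uses only these relations.

**Theoretical Analysis.** The relations determine the functions $d^{-1}\operatorname{tr}\Sigma_t(\sum_s\alpha_s\Sigma_s)^{-1}$ to accuracy about $1/d$ on a region of complex weights $\alpha$. The distance (1) depends on their values at weights that may lie outside this region, so analytic continuation is needed. The main step shows that, for any covariances, the region is at least as favorable as for the worst family of proportional covariances. A lower bound near that family gives the same exponent.

**Contributions.**

1. We locate the threshold for estimating (1) at total sample size $n=d$.
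2. We find the exact minimax exponent above the threshold, for any fixed number of tasks.
3. We show that, for this exponent, a sample from any other task is worth as much as a sample from the better-sampled task of the pair.
4. We obtain the same exponent for three other divergences, and the rate $1/\log d$ for the whole spectrum of $\Sigma_2^{-1}\Sigma_1$.

## 2 Related Work

**Random Matrix Theory in MTL.** Precise risk formulas under covariate shift appear in [6, 7, 20]. Those of [6, 7] rest on the deterministic equivalents of Louart and Couillet [12]. We need the corresponding equations at complex weights for which the matrix to be inverted is not normal. We control that matrix with the theorems of Bandeira, Boedihardjo and van Handel [1] and a Fock space factorization of the kind used to compute spectra in free probability [10].

**Distances Between Covariances.** The closest work is that of Couillet, Tiomoko, Zozor and Moisan [3], who estimate (1) consistently when $n_1,n_2>d$. Tiomoko and Couillet [18] proposed polynomial approximation to relax this restriction. For a single covariance, El Karoui [5] introduced the idea of fitting the Marchenko–Pastur equation to data, which our estimator follows. Kong and Valiant [8] estimate the spectrum through moments, Deitmar [4] reaches the rate $d^{-1+\epsilon}$ for suitable holomorphic functionals, and Cai, Liang and Zhou [2] study the log-determinant. We know of no earlier minimax rate for (1) with undersampled tasks, and of no earlier use of auxiliary tasks to estimate it.

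**Minimax Estimation of Functionals.** Regression functionals under one unknown covariance are studied in [9, 19] and by Lu [13], whose optimal exponent for a linear functional also depends on a condition number. Those functionals concern a single direction, whereas (1) averages over all directions and has parametric rate $1/d$. Our lower bound uses the duality between estimation and polynomial approximation [11, 16] and the second moment calculation for spiked models [14, 15]. We apply that calculation to one eigenvalue at a time, in the manner of Lindeberg, which lets us move order $d$ eigenvalues.

## 3 Framework

**Notation.** For a square matrix of any size, $\langle A\rangle=\operatorname{tr}(A)/d$. We write $\|A\|$, $s_{\min}(A)$ and $\operatorname{spr}(A)$ for the operator norm, smallest singular value and spectral radius. The symbols $C,c$ without indices denote positive constants independent of $d$ and of the covariances. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-p})$ for every $p$, uniformly in the covariances.

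### 3.1 Multi-Task Model

The columns of $X^{(t)}\in\mathbb R^{d\times n_t}$ have law $\mathcal N(0,\Sigma_t)$, and all $n$ columns are independent. Put $X=d^{-1/2}[X^{(1)},\dots,X^{(T)}]$ and $\nu_t=n_t/d$. Let $P_t$ be the $n\times n$ diagonal projection onto the samples of task $t$. For $\alpha\in\mathbb C^T$, define

$$M(\alpha)=\sum_t\alpha_t\Sigma_t,\qquad \delta_t(\alpha)=\langle\Sigma_tM(\alpha)^{-1}\rangle .$$

For a second tuple $\Sigma'$ we write $M'$ and $\delta_t'$.

### 3.2 Assumptions

**Bounded Shift.** Fix $\kappa>1$ and let $\mathcal I=[1/\kappa,\kappa]$. The tuple $\Sigma$ belongs to

$$\mathcal C=\{(\Sigma_1,\dots,\Sigma_T):\ 0\prec\Sigma_s\preceq\kappa\Sigma_t\ \text{ for all } s,t\}.$$

**High-Dimensional Asymptotics.** The number $T\ge2$ is fixed, and $\nu_t\to c_t\in(0,\infty)$ as $d\to\infty$. We set

$$c_0=\sum_{t=1}^Tc_t,\qquad c_*=\min(c_1,c_2),\qquad c'=c_0-c_* .$$

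The minimax risk is $\mathcal R_d=\inf_{\hat D}\sup_{\Sigma\in\mathcal C}\big(\mathbb E(\hat D-D(\Sigma))^2\big)^{1/2}$.

## 4 Main Theoretical Results

### 4.1 Estimation of the Distance

For $c_*<1<c_0$, define

$$x_0=\sqrt{\frac{c_*(c_0-1)}{c'}},\qquad k=x_0\,\frac{\kappa^2-1}{\kappa^2+c_*/c'},\qquad
\omega=\frac{\int_k^{x_0}[x(x-k)(1-kx)]^{-1/2}\,dx}{\int_k^{1}[x(x-k)(1-kx)]^{-1/2}\,dx}. \tag{2}$$

Then $0<k<x_0<1$, so $0<\omega<1$.

**Theorem 1 (Minimax Rate for the Fisher Distance).**

1. *If $c_0<1$, then $\liminf\mathcal R_d\ge\frac12(1-c_0)\log^2\kappa$. If $c_0=1$, then $\mathcal R_d=d^{-o(1)}$.*
2. *If $c_*<1<c_0$, then $\mathcal R_d=d^{-\omega+o(1)}$.*
3. *If $c_*\ge1$, then $\mathcal R_d=d^{-1+o(1)}$.*

We now describe the estimator. Let the columns of $U$ be an orthonormal basis of $\ker X$. For $z\in\mathbb C^T$, put

$$\Pi_t=U^\top P_tU,\qquad \Pi(z)=\sum_tz_t\Pi_t,\qquad \hat\alpha_t(z)=\langle\Pi_t\Pi(z)^{-1}\rangle .$$

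Given a constant $K'$, let $\mathcal Z=\{z:\max_t|z_t|\le K',\ s_{\min}(\Pi(z))\ge1/K'\}$. Call $\Sigma'\in\mathcal C$ *compatible* if, for all $z\in\mathcal Z$ and all $t$, the matrix $M'(\hat\alpha(z))$ is invertible and

$$\big|\hat\alpha_t(z)\,\big(z_t+\delta'_t(\hat\alpha(z))\big)-\nu_t\big|<\epsilon_d:=\frac{\log^2d}{d}. \tag{3}$$

The estimator returns $D(\Sigma')$ for a compatible $\Sigma'$, and $0$ if there is none. Compatibility is an open condition, so the choice can be made from a fixed countable dense subset of $\mathcal C$. In case 2, for every $\epsilon>0$ there is a $K'$ for which the worst-case error is $O(d^{-\omega+\epsilon})$.

The proof occupies Appendices A–E. It also gives the following.

**Corollary 2 (Other Measures of Shift).** *Let $c_*<1<c_0$, and let $H$ be the eigenvalue distribution of $\Sigma_2^{-1}\Sigma_1$.*

1. *The minimax risk for $\int f\,dH$ is $d^{-\omega+o(1)}$ when $f(\lambda)$ is $\log\lambda$, $\lambda+\lambda^{-1}-2$ or $\log\frac{1+\lambda}{2\sqrt\lambda}$. Up to normalization, these are the entropy difference, the symmetrized Kullback–Leibler divergence and the Bhattacharyya distance.*
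2. *The minimax risk for $H$ in the Wasserstein distance $W_1$ is of exact order $1/\log d$.*

### 4.2 Error Contribution Analysis

**Total Sample Size.** The total decides whether estimation is possible. As $c_0\downarrow1$ with $c_*$ fixed, $k\to0$ while $x_0/k$ stays bounded. The numerator in (2) then stays bounded and the denominator diverges, so $\omega\to0$.

**Smaller Task.** The smaller task of the pair decides whether the exponent $1$ is reached. We have $\omega\to1$ as $c_*\uparrow1$. For fixed $c_*<1$, the exponent stays bounded away from $1$ however large $c_0$ is, because $x_0\le\sqrt{c_*}$.

## 5 Application to Multivariate Time Series Forecasting

In [6], the tasks are channels and the samples are look-back windows of length $d$, modeled as independent. Suppose each channel provides $d/3$ Gaussian windows and $\kappa=2$. Theorem 1 gives the following for any pair of channels.

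| Number of channels $T$ | 2 | 3 | 4 | 7 | 21 |
|---|---|---|---|---|---|
| Minimax exponent (rounded) | no consistent estimator | 0 | 0.45 | 0.50 | 0.53 |

Two channels cannot be compared on their own. With two further channels, whose covariances are also unknown, the same distance is estimable at a polynomial rate. Channel similarities should therefore be estimated jointly.

## 6 Conclusions and Future Works

We found the threshold and the exact minimax exponent for estimating the Fisher distance between tasks. Natural next steps are an efficient algorithm attaining this exponent, an extension to concentrated random vectors, and a treatment of overlapping windows.

## References

[1] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.

[2] T. Cai, T. Liang, H. Zhou. Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *J. Multivariate Anal.* 137, 2015.

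[3] R. Couillet, M. Tiomoko, S. Zozor, E. Moisan. Random matrix-improved estimation of covariance matrix distances. *J. Multivariate Anal.* 174, 2019.

[4] B. Deitmar. Estimation of population linear spectral statistics by Marchenko–Pastur inversion. arXiv:2504.03390, 2025.

[5] N. El Karoui. Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.* 36, 2008.

[6] R. Ilbert, M. Tiomoko, C. Louart, V. Feofanov, T. Palpanas, I. Redko. Enhancing multivariate time series forecasting via multi-task learning and random matrix theory. *NeurIPS Workshop on Time Series in the Age of Large Models*, 2024.

[7] R. Ilbert et al. Analysing multi-task regression via random matrix theory with application to time series forecasting. arXiv:2406.10327, 2024.

[8] W. Kong, G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017.

[9] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

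[10] F. Lehner. On the computation of spectra in free probability. *J. Funct. Anal.* 183, 2001.

[11] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[12] C. Louart, R. Couillet. Spectral properties of sample covariance matrices arising from random matrices with independent non identically distributed columns. arXiv:2109.02644, 2021.

[13] J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875, 2026.

[14] A. Onatski, M. Moreira, M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 2013.

[15] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2018.

[16] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

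[17] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[18] M. Tiomoko, R. Couillet. Estimation of covariance matrix distances in the high dimension low sample size regime. *IEEE CAMSAP*, 2019.

[19] N. Verzelen, E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 2018.

[20] F. Yang, H. Zhang, S. Wu, C. Ré, W. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. Preprint, 2023.

# Appendix

Appendices A–D assume $c_*<1<c_0$. Since (1) is symmetric, we take $c_1=c_*$.

## A Deterministic Equivalents

### A.1 Linearization

The kernel of $X$, the functions $\delta_t$ and the distance $D$ are unchanged by a common invertible linear map. For the upper bound we therefore take $\Sigma_1=I$, so that $\kappa^{-1}I\preceq\Sigma_t\preceq\kappa I$.

W.o.p., $\|X\|\le C$ and $XX^\top\succeq cI$. The first bound is standard. For the second, a fixed unit vector $u$ satisfies $\mathbb P(\|X^\top u\|\le2\theta)\le(C\theta)^n$. Take a union bound over a $(\theta/C)$-net of size $(3C/\theta)^d$, with $\theta$ small, and use $c_0>1$.

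Define

$$L(z)=\begin{pmatrix}0&X\\X^\top&-\sum_tz_tP_t\end{pmatrix}=L_0+\sum_ig_iA_i ,$$

where $L_0=\mathbb EL$, the $g_i$ are independent standard Gaussians, and the $A_i$ are real symmetric. Solving the block system shows that $L(z)$ is invertible exactly when $\Pi(z)$ is, and that $(L^{-1})_{22}=-U\Pi^{-1}U^\top$. On the event above and for bounded $z$, it also gives

$$\hat\alpha_t(z)=-\langle P_t(L^{-1})_{22}\rangle,\qquad \|\Pi^{-1}\|\le\|L^{-1}\|\le C(1+\|\Pi^{-1}\|). \tag{4}$$

The map $\mathcal S(B)=\sum_iA_iBA_i$ has diagonal blocks

$$\mathcal S(B)_{11}=\sum_t\langle P_tB_{22}\rangle\Sigma_t,\qquad \mathcal S(B)_{22}=\sum_t\langle\Sigma_tB_{11}\rangle P_t. \tag{5}$$

Its off-diagonal blocks are $d^{-1}\sum_t\Sigma_tB_{21}^\top P_t$ and $d^{-1}\sum_tP_tB_{12}^\top\Sigma_t$. They have norm $O(\|B\|/d)$ and vanish when $B$ is block diagonal.

### A.2 The True Covariances Are Compatible

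**Lemma 3.** *For every $K'$, the true tuple $\Sigma$ is compatible w.o.p.*

*Proof.* By (4), there is $\rho>0$ such that w.o.p. $s_{\min}(L(z))\ge4\rho$ on $\mathcal Z$.

Fix $z$ in a $d^{-2}$-net of $\{\max_t|z_t|\le K'\}$. As a function of $g$, $s_{\min}(L(z))$ is $Cd^{-1/2}$-Lipschitz. If its median is at most $2\rho$, Gaussian concentration shows that w.o.p. no point of $\mathcal Z$ is within $d^{-2}$ of $z$. We may therefore assume the median exceeds $2\rho$. Then $s_{\min}(L(z))>\rho$ w.o.p.

Let $\Gamma=L^*\max(LL^*,\rho^2)^{-1}$, with the maximum taken by functional calculus. This is a block of the Lipschitz function $x/\max(x^2,\rho^2)$ applied to $\left(\begin{smallmatrix}0&L\\L^*&0\end{smallmatrix}\right)$. Thus $\|\Gamma\|\le1/\rho$, and $\Gamma$ is Lipschitz in $L$ for the Frobenius norm. It equals $L^{-1}$ w.o.p.

The variables $-\langle P_t\Gamma_{22}\rangle$ and $\langle\Sigma_t\Gamma_{11}\rangle$ are consequently $(C/d)$-Lipschitz in $g$. Call their means $\tilde\alpha_t$ and $\tilde\delta_t$. Their standard deviations are $O(1/d)$, and

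$$\hat\alpha(z)=\tilde\alpha+O(\log d/d)\quad\text{w.o.p.} \tag{6}$$

On $\{s_{\min}(L)>\rho\}$ we have $L\Gamma=I$ and $\partial_{g_i}\Gamma=-\Gamma A_i\Gamma$. Off this event, the same quantities are bounded. Gaussian integration by parts gives, in operator norm,

$$I=\mathbb E\big[(L_0-\mathcal S(\Gamma))\Gamma\big]+O(1/d)
=\operatorname{Diag}\Big(M(\tilde\alpha),\,-\sum_t(z_t+\tilde\delta_t)P_t\Big)\,\mathbb E\Gamma+O(1/d).$$

The upper left block shows that $M(\tilde\alpha)^{-1}=\mathbb E\Gamma_{11}+O(1/d)$. This inverse is therefore bounded, and $\tilde\delta_t=\delta_t(\tilde\alpha)+O(1/d)$. Tracing the lower right block against $P_t$ gives

$$\tilde\alpha_t\big(z_t+\delta_t(\tilde\alpha)\big)=\nu_t+O(1/d).$$

By (6), the left side of (3) is $O(\log d/d)$ at $z$. A union bound and the resolvent identity extend this from the net to $\mathcal Z$. ∎

### A.3 Stable Weights Are Observed

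With $Q=M(\alpha)^{-1}$, define the $T\times T$ matrix

$$\Psi(\alpha)_{st}=\frac{|\alpha_s\alpha_t|}{\sqrt{\nu_s\nu_t}}\,\langle\Sigma_sQ\Sigma_tQ^*\rangle .$$

Its entries are nonnegative. It is symmetric because $Q=Q^\top$, and it is unchanged by rescaling $\alpha$. Call $\alpha$ *$K$-stable* if

$$K^{-1}\le|\alpha_t|\le K\ \text{ for all }t,\qquad\|Q\|\le K,\qquad\operatorname{spr}\Psi(\alpha)\le1-K^{-1}.$$

**Lemma 4.** *For every $K$ there is $K'$ such that, w.o.p., every $K$-stable $\alpha$ equals $\hat\alpha(z)$ for some $z\in\mathcal Z$.*

We use the following result.

**Theorem ([1], Theorems 2.8 and 2.10).** *Let $W=B_0+\sum_ig_iB_i$, with $m\times m$ Hermitian matrices $B_i$. Let $W_{\rm free}=B_0\otimes1+\sum_iB_i\otimes s_i$, with free standard semicircular $s_i$, and let $\mathsf E$ be the expectation on the second factor. Put*

$$\sigma^2=\Big\|\sum_{i\ge1}B_i^2\Big\|,\qquad v^2=\sup_{\|B\|_F\le1}\sum_{i\ge1}|\operatorname{tr}B_iB|^2 .$$

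*With probability at least $1-e^{-u^2}$, every eigenvalue of $W$ is within $C(\sqrt{v\sigma}\log^{3/4}m+vu)$ of the spectrum of $W_{\rm free}$. Moreover, for $y>0$,*

$$\|\mathbb E(iy-W)^{-1}-\mathsf E(iy-W_{\rm free})^{-1}\|\le v^2\sigma^2y^{-5}.$$

*Proof of Lemma 4.* Let $\alpha$ be $2K$-stable. Set

$$z_t(\alpha)=\frac{\nu_t}{\alpha_t}-\delta_t(\alpha),\qquad G=\operatorname{Diag}\Big(Q,\,-\sum_t\frac{\alpha_t}{\nu_t}P_t\Big).$$

By (5), $L_0=G^{-1}+\mathcal S(G)$ at $z=z(\alpha)$.

*The free model.* Realize $s_i=l_i+l_i^*$ with creation operators on the full Fock space, so that $l_i^*l_j=\mathbf 1_{i=j}$. Let $\ell=\sum_iA_i\otimes l_i$. Then $\ell^*B\ell=\mathcal S(B)$ for every matrix $B$, and

$$L_{\rm free}=L_0+\ell+\ell^*=(1+\ell^*G)\,G^{-1}(1+G\ell).$$

We have $\|(G\ell)^q\|^2=\|\Phi^q(I)\|$, where $\Phi(B)=\mathcal S(G^*BG)$. By (5),

$$\Phi:\ \operatorname{Diag}\Big(B_{11},\sum_ty_tP_t\Big)\mapsto\operatorname{Diag}\Big(\sum_t\frac{|\alpha_t|^2}{\nu_t}y_t\Sigma_t,\ \sum_t\langle\Sigma_tQ^*B_{11}Q\rangle P_t\Big).$$

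Two applications of $\Phi$ multiply the vector $y$ by a matrix conjugate to $\Psi(\alpha)$ through $\operatorname{Diag}(|\alpha_t|/\sqrt{\nu_t})$. Hence $\|(G\ell)^q\|\le Ce^{-cq}$. The same holds for $(\ell^*G)^*=G^*\ell$, which corresponds to the conjugate weights $\bar\alpha$.

Both Neumann series therefore converge, and $\|L_{\rm free}^{-1}\|\le C$. Since $\ell^*$ annihilates the vacuum, $\mathsf EL_{\rm free}^{-1}=G$.

*The random matrix.* Apply the cited theorem to $W=\left(\begin{smallmatrix}0&L\\L^*&0\end{smallmatrix}\right)$, for which $\sigma=O(1)$ and $v=O(d^{-1/2})$. Taking $u=d^{1/4}$ gives $\|L^{-1}\|\le C$ w.o.p. Define $\Gamma$ as in Lemma 3, with $\rho$ small. Taking $y=d^{-1/10}$ and using the resolvent identity gives $\mathbb E\Gamma=G+o(1)$.

By (4) and (6), for $K'$ large we have w.o.p.

$$z(\alpha)\in\mathcal Z,\qquad\hat\alpha(z(\alpha))=\alpha+o(1).$$

A $d^{-1}$-net and the resolvent identity make this simultaneous over all $2K$-stable $\alpha$.

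*Exact attainment.* Now let $\alpha$ be $K$-stable. All points of a closed ball around $\alpha$, of radius depending only on $K$ and the fixed parameters, are $2K$-stable. The continuous map $\beta\mapsto\alpha+\beta-\hat\alpha(z(\beta))$ sends this ball to itself. At a Brouwer fixed point, $\hat\alpha(z(\beta))=\alpha$. ∎

Apply (3) to both $\Sigma$ and $\Sigma'$. Lemmas 3 and 4 show that, w.o.p., every compatible $\Sigma'$ satisfies

$$|\delta_t'(\alpha)-\delta_t(\alpha)|\le2K\epsilon_d\qquad\text{for all $t$ and all $K$-stable }\alpha. \tag{7}$$

## B Geometry of the Stable Weights

Call $\tau$ *allowed* if $\tau\in\mathcal I$ when $c'<1$, and if $\tau=\kappa$ when $c'\ge1$. Define the Möbius map

$$\varphi_\tau(w)=\sqrt{c_*c'(c_0-1)}\;\frac{\tau-w}{c_*w+c'\tau}.$$

Then $\varphi_\kappa(\mathcal I)=[0,k]$ and $\varphi_\kappa(0)=x_0$. Expanding the squares gives

$$c_0c_*c'\Big(|\tau-w|^2-\frac{\tau^2}{c_*}-\frac{|w|^2}{c'}\Big)=\big(|\varphi_\tau(w)|^2-1\big)\,|c_*w+c'\tau|^2. \tag{8}$$

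If $c'<1$, this shows that $|\varphi_\tau|<1$ on $[0,\infty]$. In all cases, there is $k_0<1$ with $|\varphi_\tau|\le k_0$ on $\mathcal I\cup\{0\}$ for every allowed $\tau$.

### B.1 A Stable Circle for Arbitrary Covariances

**Lemma 5.** *Fix $r>1$. There is $c>0$ such that the following holds for large $d$. For every $\Sigma\in\mathcal C$ and every $a=(s,1-s,0,\dots,0)$ with $s\in[0,1]$, there are a probability vector $b$ and an allowed $\tau$ such that*

$$\operatorname{spr}\Psi(a-wb)\le1-c\qquad\text{for all } w\in\mathbb C\text{ with }|\varphi_\tau(w)|=r .$$

*Proof.* Replacing $\nu_t$ by $c_t$ changes the entries of $\Psi$ by factors $1+o(1)$, so we make this replacement.

*Step 1: choice of $\tau$.* For a probability vector $b$, write $M_a=M(a)$ and $M_b=M(b)$. The eigenvalues $\lambda_i$ of $M_b^{-1}M_a$ lie in $\mathcal I$. Put

$$\gamma=\tau\Big(\frac1{c_*}-1\Big),\quad\gamma'=\frac1\tau\Big(\frac1{c'}-1\Big),\quad R=(M_a+\gamma M_b)^{-1},\quad R'=(\gamma'M_a+M_b)^{-1}.$$

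We choose an allowed $\tau$, continuously in $b$, so that $R,R'\succ0$ and

$$\langle M_aR\rangle=\frac1d\sum_i\frac{\lambda_i}{\lambda_i+\gamma}\le c_*,\qquad\langle M_bR'\rangle=\frac1d\sum_i\frac1{\gamma'\lambda_i+1}\le c'. \tag{9}$$

At $\lambda_i=\tau$, the two summands equal $c_*$ and $c'$.

If $c'\ge1$, take $\tau=\kappa$. Both summands are positive and nondecreasing in $\lambda_i\le\kappa$, so (9) holds.

If $c'<1$, take the unique $\tau\in\mathcal I$ that makes the first inequality an equality. In terms of $y=\lambda/(\lambda+\gamma)$, the second summand is

$$\frac{1-y}{1-(1-\gamma\gamma')y}.$$

Since $c_0>1$, we have $0<\gamma\gamma'<1$, so this function is concave on $[0,1]$. Jensen's inequality gives the second bound in (9).

*Step 2: choice of $b$.* Let $m_t=c_t-a_t\langle\Sigma_tR\rangle$. By (9) and the support of $a$, all $m_t$ are nonnegative and $\sum_tm_t\ge c'$.

Map $b$ to the probability vector proportional to $(m_t/\langle\Sigma_tR'\rangle)_t$. This map is continuous, so it has a fixed point. There $b_t\langle\Sigma_tR'\rangle=\theta m_t$ for some $\theta$. Summing over $t$ and using (9) gives $\theta\le1$. Hence

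$$a_t\langle\Sigma_tR\rangle+b_t\langle\Sigma_tR'\rangle\le c_t\qquad\text{for all }t. \tag{10}$$

*Step 3: the spectral radius.* By a common congruence, take $M_b=I$ and $M_a=\operatorname{Diag}(\lambda_i)$. The matrix $\Psi$ is symmetric with nonnegative entries, and $|a_t-wb_t|\le a_t+|w|b_t$. Its Perron vector therefore gives $\xi_t\ge0$ with $\sum_tc_t\xi_t^2=1$ and

$$\operatorname{spr}\Psi(a-wb)\le\frac1d\sum_{i,j}\frac{(Y_{ij}+|w|Y'_{ij})^2}{|\lambda_i-w||\lambda_j-w|},\qquad Y=\sum_t\xi_ta_t\Sigma_t,\quad Y'=\sum_t\xi_tb_t\Sigma_t .$$

The Schur complement of the positive semidefinite matrix $\sum_ta_t\left(\begin{smallmatrix}\xi_t^2&\xi_t\\\xi_t&1\end{smallmatrix}\right)\otimes\Sigma_t$, and of its analogue for $b$, gives

$$YM_a^{-1}Y\preceq\sum_t\xi_t^2a_t\Sigma_t,\qquad Y'^2\preceq\sum_t\xi_t^2b_t\Sigma_t .$$

Trace these against $R$ and $R'$, add them, and use (10). This yields

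$$\frac1d\sum_{i,j}\Big(\frac{Y_{ij}^2}{\lambda_j(\lambda_i+\gamma)}+\frac{Y_{ij}'^2}{\gamma'\lambda_i+1}\Big)\le1 .$$

Set $p_i=\lambda_i(\lambda_i+\gamma)$ and $p_i'=\gamma'\lambda_i+1$. Symmetrizing in $i,j$ and using the inequality of arithmetic and geometric means, we get

$$\frac1d\sum_{i,j}e_{ij}\le1,\qquad e_{ij}=\frac{Y_{ij}^2}{\sqrt{p_ip_j}}+\frac{Y_{ij}'^2}{\sqrt{p_i'p_j'}} .$$

Two applications of Cauchy–Schwarz give

$$(Y_{ij}+|w|Y'_{ij})^2\le e_{ij}\sqrt{(p_i+|w|^2p_i')(p_j+|w|^2p_j')} .$$

Therefore

$$\operatorname{spr}\Psi(a-wb)\le\max_i\frac{p_i+|w|^2p_i'}{|\lambda_i-w|^2}
=\max_i\Big[1-\frac{\lambda_i}{\tau}\cdot\frac{|\tau-w|^2-\tau^2/c_*-|w|^2/c'}{|\lambda_i-w|^2}\Big].$$

On $|\varphi_\tau(w)|=r$, the quantities $|c_*w+c'\tau|$ and $|\tau-w|$ are proportional, so both are at least $c(1+|w|)$. Identity (8) now bounds the right side by $1-c$. ∎

### B.2 The Exponent as a Harmonic Measure

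For $r>k_0$, let $h_{\tau,r}$ be the harmonic function on $\{|\varphi_\tau|<r\}\setminus\mathcal I$, a domain of the Riemann sphere, with boundary values $0$ on $\mathcal I$ and $1$ on the circle.

**Lemma 6.** *We have $h_{\kappa,1}(0)=\omega$, and $h_{\tau,1}(0)\ge\omega$ for every allowed $\tau$.*

*Proof.* In the coordinate $x=\varphi_\kappa(w)$, the domain is the unit disc minus $[0,k]$. Reflection in the circle extends $h_{\kappa,1}$ to the complement of $[0,k]\cup[1/k,\infty]$, with boundary values $0$ and $2$. The Schwarz–Christoffel map $\int_k^x[y(y-k)(1-ky)]^{-1/2}dy$ takes the upper half-plane to a rectangle whose vertical sides are these two slits. Thus $h_{\kappa,1}$ is proportional to its real part, which gives (2).

The second claim only concerns $c'<1$. In that case $\{|\varphi_1|<1\}$ is the exterior of a disc with diameter $[-q,-p]$, where $0<p<q$. The function

$$\zeta(w)=\log\frac{1+w/p}{1+w/q}$$

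maps it onto the strip $|\operatorname{Im}\zeta|<\pi/2$, with $\zeta(0)=0$.

Since $\varphi_\tau(w)=\varphi_1(w/\tau)$, the number $h_{\tau,1}(0)$ is the harmonic measure at $0$ of the edges of a slit strip. After rescaling, the strip has half-width $\pi/(2\zeta_1)$ and the slit is $[1,\zeta_2/\zeta_1]$, where $\zeta_1=\zeta(1/(\kappa\tau))$ and $\zeta_2=\zeta(\kappa/\tau)$.

The width increases with $\tau$. The function $y\mapsto\zeta(e^y)$ is log-concave, being the integral from $-\infty$ of the log-concave function $(q-p)e^y/((e^y+p)(e^y+q))$. So $\zeta_2/\zeta_1$ also increases with $\tau$. Widening the strip and lengthening the slit both decrease the harmonic measure of the edges. The minimum is therefore at $\tau=\kappa$. ∎

## C Upper Bound (Proof of Theorem 1, Part 2)

Fix $r>1$ and a small $\eta>0$. Given $a$, take $b$ and $\tau$ from Lemma 5. For a compatible $\Sigma'$ and a task $t$, set

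$$N(w)=\delta'_t(a-wb)-\delta_t(a-wb).$$

Both tuples lie in $\mathcal C$. Hence $N$ is holomorphic off $\mathcal I$, vanishes at infinity, and satisfies $|N(w)|\le2\kappa/\operatorname{d}(w,\mathcal I)$, where $\operatorname{d}$ denotes Euclidean distance.

*Bound on the circle.* Let $|\varphi_\tau(w)|=r$ and $\alpha=(a-wb)/(1+|w|)$. Normalize each tuple by its first covariance. Then $M(\alpha)^{-1}$ and $M'(\alpha)^{-1}$ are uniformly bounded. By Lemma 5 and the resolvent identity, there is a constant $\theta>0$ such that, on the closed polydisc of radius $3\theta$ around $\alpha$, both inverses stay bounded and $\operatorname{spr}\Psi\le1-c$.

Consider the torus centered at $\alpha$ whose $j$-th radius is $\theta$ if $|\alpha_j|\ge2\theta$, and $3\theta$ otherwise. All coordinates on it have modulus at least $\theta$, so its points are $K$-stable for some $K=K(r)$. Choose $K'$ by Lemma 4. On the event (7), the mean value property and homogeneity give $|N(w)|\le C\epsilon_d$.

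*Continuation to $0$.* The domains $\{|\varphi_\tau|<r\}$ contain a common neighborhood of $\mathcal I$. By comparison with harmonic measure in that neighborhood, the level sets $\{h_{\tau,r}=\eta\}$ stay a uniform distance from $\mathcal I$. So $|N|\le C$ on them. The maximum principle for $\log|N|$ on $\{\eta<h_{\tau,r}<1\}$, that is, the two-constants theorem [17], gives

$$|N(0)|\le C\epsilon_d^{\,h_{\tau,r}(0)-\eta}.$$

Comparison with the annulus $k_0<|\varphi_\tau|<r$ shows that $h_{\tau,r}\ge\theta_r:=\log(1/k_0)/\log(r/k_0)$ on $\{|\varphi_\tau|=1\}$. By the maximum principle and Lemma 6, $h_{\tau,r}(0)\ge\theta_r\omega$.

Given $\epsilon>0$, take $r$ close to $1$ and $\eta$ small. Then w.o.p.

$$\max_t\ \sup_{0\le s\le1}\big|(\delta_t'-\delta_t)(s,1-s,0,\dots,0)\big|\le Cd^{-\omega+\epsilon}. \tag{11}$$

*Recovering the distance.* For $\lambda>0$,

$$\log^2\lambda=2\int_0^1\frac{\lambda-1}{1-s+s\lambda}\,\log\frac{1-s}{s}\,ds .$$

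Indeed, both sides vanish at $\lambda=1$, and the derivative of the right side is $2\int_0^\infty(y+\lambda)^{-2}\log y\,dy=2\lambda^{-1}\log\lambda$. Consequently,

$$D(\Sigma)=2\int_0^1(\delta_1-\delta_2)(s,1-s,0,\dots,0)\,\log\frac{1-s}{s}\,ds .$$

By (11), $|\hat D-D|\le Cd^{-\omega+\epsilon}$ w.o.p. The error never exceeds $\log^2\kappa$, so $\mathcal R_d\le Cd^{-\omega+\epsilon}$. ∎

## D Lower Bound (Proof of Theorem 1, Part 2)

Write $\varphi=\varphi_\kappa$ and $J=\lceil\log^2d\rceil$. For a continuous $f$ on $\mathcal I$, let $F=f\circ\varphi^{-1}$ on $[0,k]$. Let $\mathcal R_d(f)$ be the minimax risk for $\int f\,dH$.

### D.1 From Estimators to Polynomials

**Proposition 7.** *Fix $r\in(k,1)$ and put $\mathcal R=\max(2\mathcal R_d(f),1/d)$. For large $d$, there is a polynomial $P$ of degree at most $J$ such that*

$$\sup_{[0,k]}|F-P|\le C\mathcal R,\qquad\sup_{|x|\le r}|P|\le C\mathcal R\,d\log d .$$

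*Proof. Step 1: the covariances.* Take $\Sigma_2=\dots=\Sigma_T$. These tasks then form one sample of size $n'=n-n_1$. In a common eigenbasis, each coordinate has variance $\kappa(1+u_1)$ in task 1 and $1+u_2$ in the other tasks.

A *null* coordinate, denoted $\varnothing$, has $u_1=u_2=0$. A coordinate of *type* $\lambda\in\mathcal I$ has

$$1+u_1=\frac{(c_0-1)\lambda}{c_*\lambda+c'\kappa},\qquad1+u_2=\frac{(c_0-1)\kappa}{c_*\lambda+c'\kappa}.$$

Its variance ratio is $\lambda$. Since $c_0-1<c'$, both $u_1$ and $u_2$ lie in $(-1,0)$.

With $x=\varphi(\lambda)$, we have $c_*u_1+c'u_2=-1$ and $u_2-u_1=x\sqrt{(c_0-1)/(c_*c')}$. Thus $u_1,u_2$ are affine in $x$, and for all complex $x$,

$$c_*|u_1|^2+c'|u_2|^2=\frac1{c_0}+\Big(1-\frac1{c_0}\Big)|x|^2 .$$

There is therefore $\theta>0$ such that, for large $d$ and $|x|\le r$,

$$S:=n_1|u_1|^2+n'|u_2|^2\le(1-2\theta)d .$$

Put $m=\lfloor\theta d\rfloor$ and $p=d-m+1$, so that $p-S\ge\theta d$.

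For $\boldsymbol\lambda\in(\mathcal I\cup\{\varnothing\})^m$, give $m$ coordinates these types and let the rest be null. Rotate the eigenbasis by a Haar orthogonal matrix. The tuple belongs to $\mathcal C$, and the target $D_f(\boldsymbol\lambda)=\int f\,dH$ does not depend on the rotation.

Take an estimator $\hat D$ with worst-case risk at most $\mathcal R$. Its mean $e(\boldsymbol\lambda)$ under this mixture satisfies $|e-D_f|\le\mathcal R$.

*Step 2: changing one coordinate.* Fix all types but one. We claim that, as a function of the remaining type $\lambda\in\mathcal I$,

$$|e(\lambda)-D_f(\varnothing)-g(\varphi(\lambda))|\le\mathcal R/d,\qquad\sup_{|x|\le r}|g|\le2\mathcal R\log d, \tag{12}$$

for some real polynomial $g$ of degree at most $J$.

Divide the samples of task 1 by $\sqrt\kappa$. Before the Haar rotation, let $V\in\mathbb R^{p\times n}$ hold the varying coordinate and the $d-m$ permanently null ones. By invariance of Haar measure, we may first rotate $V$ by an independent Haar element of $O(p)$. Its density relative to the standard Gaussian law is then

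$$\Lambda(V)=\mathbb E_o\prod_{i=1}^n\psi_{u(i)}(o^\top V_i),\qquad\psi_u(y)=\sum_{j\ge0}\frac{u^j\,\mathrm{He}_{2j}(y)}{2^jj!}.$$

Here $o$ is uniform on the unit sphere of $\mathbb R^p$, and $u(i)$ is $u_1$ or $u_2$ according to the task of sample $i$. The function $\psi_u$ is the density of $\mathcal N(0,1+u)$ relative to $\mathcal N(0,1)$, and its Hermite series converges in $L^2$ for $|u|<1$.

The function $\chi(V)=\mathbb E[\hat D-D_f(\varnothing)\mid V]$ does not depend on $\lambda$. The risk bound at type $\varnothing$ gives $\|\chi\|_2\le\mathcal R$ under the standard Gaussian law. Under the same law, $e(\lambda)-D_f(\varnothing)=\mathbb E[\chi\Lambda]$.

Let $\Lambda_q$ be the part of $\Lambda$ of degree $q$ in $(u_1,u_2)$. These parts are orthogonal, and $\Lambda_q$ is a polynomial of degree at most $q$ in $x$. For independent $o,o'$ we have $\mathbb E(o^\top o')^{2q}=(1/2)_q/(p/2)_q$, where $(\cdot)_q$ is the rising factorial. Hermite orthogonality gives, also for complex $x$,

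$$\|\Lambda_q\|_2^2=\frac{(1/2)_q}{(p/2)_q}\;[y^q]\,(1-|u_1|^2y)^{-n_1/2}(1-|u_2|^2y)^{-n'/2}.$$

Let $\beta=\max(1,|u_1|^2,|u_2|^2)$. Comparing logarithms shows that the series is dominated coefficientwise by $(1-\beta y)^{-S/(2\beta)}$. Since $(1/2)_q\le q!$,

$$\|\Lambda_q\|_2^2\le\pi_q:=\prod_{i<q}\frac{S+2\beta i}{p+2i}.$$

For $|x|\le r$, the number $\beta$ is bounded, so $\pi_q\le1$ for $q\le J$ and large $d$. Thus $g=\sum_{q\le J}\mathbb E[\chi\Lambda_q]$ satisfies $|g|\le\mathcal R\sqrt{J+1}\le2\mathcal R\log d$.

For $x\in[0,k]$ we have $\beta=1$, and

$$(p-2-S)\pi_q=(p-2+2q)\pi_q-(p+2q)\pi_{q+1}.$$

Telescoping gives $\sum_{q\ge J}\pi_q\le C\pi_J\le C(1-\theta/2)^J\le d^{-2}$. This proves (12).

*Step 3: changing all $m$ coordinates.* For a signed measure $\Delta$ on $\mathcal I$, let $\|\Delta\|_r$ be the supremum of $|\int g\circ\varphi\,d\Delta|$ over real polynomials of degree at most $J$ bounded by $1$ on $|x|\le r$.

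Let $\Delta=\mu_1-\mu_0$ for two probability measures. Pass from $\mu_0^{\otimes m}$ to $\mu_1^{\otimes m}$ one factor at a time, applying (12) conditionally on the other types. Together with $|e-D_f|\le\mathcal R$, this gives

$$\frac md\Big|\int f\,d\Delta\Big|\le2\mathcal R+m\Big(\frac{2\mathcal R}d+2\mathcal R\log d\;\|\Delta\|_r\Big).$$

By homogeneity, every signed measure of total mass zero satisfies

$$\Big|\int f\,d\Delta\Big|\le C\mathcal R\big(\|\Delta\|_{\rm TV}+d\log d\;\|\Delta\|_r\big).$$

Consider the convex set of functions $\text{constant}+f_1+g\circ\varphi$, where $\|f_1\|_\infty\le C\mathcal R$ and $g$ is a real polynomial of degree at most $J$ with $\sup_{|x|\le r}|g|\le C\mathcal Rd\log d$. The last display says that no measure strictly separates $f$ from this set. By Hahn–Banach, $f$ lies in its uniform closure.

Take an element within $\mathcal R$ of $f$ and let $P=\text{constant}+g$. The constant is $O(1+\mathcal Rd\log d)$, and $\mathcal Rd\ge1$, so both bounds follow. ∎

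### D.2 The Singularity at Zero

Apply Proposition 7 with $f=\log^2$ and $r\in(x_0,1)$. Since $F$ is analytic near $[0,k]$, a polynomial of degree $J$ approximates it within $Ce^{-cJ}$ in $C^2[0,k]$. Markov's inequality for polynomials then bounds the first two derivatives of $F-P$ on $[0,k]$ by $CJ^4\mathcal R$.

In the Möbius coordinate $x$, the operator $\mathcal D=\lambda\,\partial_\lambda$ is $\partial_x$ times a quadratic polynomial vanishing at $x_0=\varphi(0)$. Since $\mathcal D^2\log^2\lambda=2$, the function

$$N=\mathcal D^2(F-P)=2-\mathcal D^2P$$

is a polynomial with $N(x_0)=2$. It is bounded by $CJ^4\mathcal R$ on $[0,k]$. By Bernstein's inequality, it is bounded by $CJ^4\mathcal Rd\log d$ on $|x|=r$. The two-constants theorem gives

$$2\le CJ^4\,\mathcal R\,(d\log d)^{h_{\kappa,r}(0)} .$$

As $h_{\kappa,r}(0)<1$, this forces $\mathcal R=2\mathcal R_d$ for large $d$, and so $\mathcal R_d\ge d^{-h_{\kappa,r}(0)-o(1)}$. Finally, $h_{\kappa,r}(0)$ is the ratio in (2) with $(k,x_0)$ replaced by $(k/r,x_0/r)$. It tends to $\omega$ as $r\uparrow1$. ∎

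## E Remaining Cases

### E.1 Proof of Theorem 1, Parts 1 and 3

**The case $c_0<1$.** Let $n<d$, and draw $B\in\mathbb R^{(d-n)\times n}$ with independent $\mathcal N(0,\sigma^2)$ entries. Generate each sample as $(y,By+\xi)$, with independent $y\sim\mathcal N(0,I_n)$ and $\xi\sim\mathcal N(0,\theta_tI_{d-n})$. Take $\theta_t=1$ for $t\ge2$, and $\theta_1\in\{1,\kappa\}$.

For every $B$ the tuple lies in $\mathcal C$, and $D$ equals $0$ or $(1-n/d)\log^2\kappa$. The $n\times n$ matrix $Y$ of first blocks is almost surely invertible. Given $Y$, the other rows of the data are independent with law $\mathcal N(0,\sigma^2Y^\top Y+\sum_t\theta_tP_t)$. The total variation distance between the two mixtures therefore tends to $0$ as $\sigma\to\infty$. Hence $\mathcal R_d\ge\frac12(1-n/d)\log^2\kappa$.

**The case $c_0=1$.** Adding $\epsilon d$ samples to the larger task of the pair cannot increase the risk. The resulting exponent tends to $0$ with $\epsilon$, by Section 4.2.

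**The case $c_*\ge1$.** Keep only $(1-\epsilon)d$ samples of task 1 and apply part 2. As $\epsilon\to0$, we have $x_0\to1$ while $k\le1-\kappa^{-2}$, so $\omega\to1$.

For the lower bound, take $\Sigma_t=I$ for $t\ge2$ and compare $\Sigma_1=\sqrt\kappa\,I$ with $\Sigma_1=(\sqrt\kappa+1/d)I$. The Kullback–Leibler divergence between the laws of the data is bounded, and the values of $D$ differ by at least $c/d$. Le Cam's two-point bound gives $\mathcal R_d\ge c/d$. ∎

### E.2 Proof of Corollary 2

**Part 1.** Exchanging tasks 1 and 2 changes these functionals at most by a sign, so again take $c_1=c_*$.

The symmetrized divergence equals $\delta_1(0,1,0,\dots)+\delta_2(1,0,0,\dots)-2$. The other two functionals are combinations of increments of $d^{-1}\log\det(s\Sigma_1+(1-s)\Sigma_2)$, whose derivative in $s$ is $\delta_1-\delta_2$. All three upper bounds follow from (11).

For the lower bounds, repeat Appendix D.2 with $N=q\cdot\mathcal D^j(F-P)$. Take $j=0$ for $\lambda+\lambda^{-1}-2$ and $j=1$ otherwise, and let $q$ be the reduced denominator of the rational function $\mathcal D^jF$. In each case, $N$ is a polynomial and $N(x_0)$ is a nonzero constant independent of $P$.

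**Part 2.** The map $\lambda\mapsto1/\lambda$ is bi-Lipschitz on $\mathcal I$, so we may take $c_1=c_*$ here too. Let $H'$ be the distribution associated with a compatible $\Sigma'$.

We have $\delta_2(s,1-s,0,\dots)=\int(1-s+s\lambda)^{-1}dH$. By (11), the Stieltjes transforms of $H$ and $H'$ differ w.o.p. by $O(d^{-\omega/2})$ on $[-1,0]$. By the two-constants theorem, they differ by $O(d^{-c})$ on a fixed contour around $\mathcal I$. A polynomial of degree $q$ bounded on $\mathcal I$ therefore has integrals differing by $O(C^qd^{-c})$. Jackson's theorem, with $q$ a small multiple of $\log d$, gives $W_1(H,H')=O(1/\log d)$.

Conversely, apply Proposition 7 to the Lipschitz function $f=|\varphi-k/2|$. Then $|P|\le d^2$ on $|x|\le r$ for large $d$. Truncating $P$ at degree $C\log d$ changes it by at most $1/d$ on $[0,k]$. Bernstein's lower bound $c/q$ for approximating the absolute value in degree $q$ gives $\mathcal R_d(f)\ge c/\log d$. Since $f$ is Lipschitz, the same order of lower bound holds for $W_1$. ∎

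## F Limitations

The samples are Gaussian and independent, so overlapping windows and correlated channels are not covered. The number of tasks is fixed and the bound $\kappa$ is known. Theorem 1 identifies the exponent but not the subpolynomial factors, and it leaves consistency at $c_0=1$ undecided. The estimator is defined by a feasibility problem over covariance tuples, and we make no claim about its running time.
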